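# A UNIFORM IN BANDWIDTH LOWER BOUND FOR THE k NEAREST NEIGHBOUR ESTIMATOR OF THE CONDITIONAL DISTRIBUTION FUNCTION: THE BEST CASE FOR SPATIAL FUNCTIONAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how small the sup-norm error of the k Nearest Neighbour (kNN) estimator of a conditional distribution function can be. The data form a strongly mixing field on $N$ sites of $\mathbb Z^M$, with polynomial mixing exponent $\theta>2M$ and joint small-ball exponent $1+1/x$. The small-ball function is continuous and the conditional distribution function is Hölder. For every such field, with probability tending to one, the error is at least a constant times $\{k(N/k)^\sigma\log N\}^{-1/2}$, where $\sigma=(M/\theta-1/x)_+$. This holds simultaneously for all $k$ in a polynomial range above $N^{4M/(\theta+3M)}$ and all sufficiently small response bandwidths. For each power of $N$ in that range, a stationary field attains the bound with the uniform kernel, logarithm included.

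**Keywords:** functional data analysis, spatial data, k Nearest Neighbour method, oracle bandwidth, lower bound, Stein's method.

## 1. Introduction

Curves recorded over a network of sites are common in the environmental sciences, agronomy and economics. The nonparametric theory for such data grew from the work on mixing fields by Tran (1990) and Carbon, Tran and Wu (1997). Laksaci and Mechab (2010) treated conditional models with a functional covariate.

Since bandwidths are chosen from the data, error bounds should be uniform in them. For independent observations, see Einmahl and Mason (2005), Varron and Van Keilegom (2011), and Kara, Laksaci, Rachdi and Vieu (2017). Bouabsa (2022) stated such a bound for the kNN estimator of the conditional distribution function (cdf) of a functional random field. Its stochastic term is $(\log N/k)^{1/2}$, where $N$ is the number of sites. More recently, Bouka (2026) gave upper bounds for spatial functional kNN regression, and Gao, Hou and Lin (2026) studied the kNN radius under mixing.

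The lower bounds in the literature answer other questions. Minimax bounds, such as those of Chagny and Roche (2014), concern the least favourable model. Chung-type laws (Mogulskii, 1979; Deheuvels, 2000) concern independent data, with no bandwidth or a prescribed one. Neither kind says how much can be gained from favourable spatial dependence, or from a bandwidth selected after seeing the data.

The objective of this work is to find that gain exactly. Under the hypotheses of Section 3, and over the bandwidth ranges of Theorem 4.1, the smallest possible order of the error is

$$\psi_N(k)=\{k\,(N/k)^{\sigma}\log N\}^{-1/2},\qquad \sigma=\Big(\frac M\theta-\frac1x\Big)_+ . \tag{1}$$

Here $\theta$ is the mixing exponent and $1+1/x$ is the exponent of the joint small-ball probabilities. The lower bound holds for each field separately, and it applies even to an oracle who knows the true cdf.

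The dependence assumptions of Bouabsa (2022) give $\sigma=0$. The term $(\log N/k)^{1/2}$ can then be improved by at most a factor $\log N$, and an oracle achieves this factor in a suitable model. When $x>\theta/M$, spatial dependence can beat the order $k^{-1/2}$ by a power of $N$. To my knowledge, both the lower bound and the examples are new.

The lower bound combines Stein's method for mixing fields, in the spirit of Bolthausen (1982), with exponential weights on the bandwidths. The idea of applying Stein's identity to exponential weights comes from the Gaussian analysis of Leung and Barron (2006). The example combines Matheron's (1968) dead leaves construction, systematic sampling, Beck's (1981) balanced colourings and the quantization of Brownian paths.

Section 2 presents the estimator and Section 3 the hypotheses. Section 4 contains the results and their proofs.

## 2. The model and the kNN estimator

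Let $W_{\mathbf i}=(A_{\mathbf i},B_{\mathbf i})$, $\mathbf i\in\mathbb Z^M$, take values in $\mathcal G\times\mathbb R$, where $(\mathcal G,d)$ is a semi-metric space. Each $W_{\mathbf i}$ has the law of $(A,B)$; stationarity is not required. The field is observed on $I_{\mathbf n}=\prod_{j\le M}\{1,\dots,n_j\}$, and $N=n_1\cdots n_M$.

Fix $a\in\mathcal G$, and let $F^{a'}(b)=\mathbb P(B\le b\mid A=a')$ be a regular version of the conditional cdf. Put $R_{\mathbf i}=d(a,A_{\mathbf i})$ and $\varphi(r)=\mathbb P(R_{\mathbf i}\le r)$. For a radius $P>0$ and a response bandwidth $h\ge0$, define

$$\hat F_{P,h}(b)=\frac{\sum_{\mathbf i\in I_{\mathbf n}}L(R_{\mathbf i}/P)\,J((b-B_{\mathbf i})/h)}{\sum_{\mathbf i\in I_{\mathbf n}}L(R_{\mathbf i}/P)},$$

where $J((b-B)/0)$ means $\mathbb 1\{B\le b\}$. The kNN estimator uses $P=P_k$, the $k$-th smallest of the $R_{\mathbf i}$. The error on an interval $\mathcal S$ is

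$$D(P,h)=\sup_{b\in\mathcal S}|\hat F_{P,h}(b)-F^a(b)|.$$

For finite sets of sites $Z,Z'$, let $\alpha(Z,Z')$ be the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over events $E$ and $E'$ generated by the field on $Z$ and $Z'$ respectively.

## 3. Asymptotic framework

The notation $\mathbf n\to\infty$ means that $\min_j n_j\to\infty$ with bounded ratios $n_j/n_{j'}$. The letters $C,c,\delta$ denote positive constants that may change from line to line. The hypotheses are as follows.

- **(H1)** The function $\varphi$ is continuous, $\varphi(0)=0$, and $\varphi(r)>0$ for $r>0$.
- **(H2)** For some $\theta>2M$, $\ \alpha(Z,Z')\le C\min(|Z|,|Z'|)\operatorname{dist}(Z,Z')^{-\theta}$.
- **(H3)** For some $x\in[1,\infty]$ and all $r$, $\ \sup_{\mathbf i\ne\mathbf j}\mathbb P(R_{\mathbf i}\le r,R_{\mathbf j}\le r)\le C\varphi(r)^{1+1/x}$.
- **(H4)** For some $\beta>0$ and all $a'$ near $a$, $\ |F^{a'}(b)-F^{a'}(b')|\le C|b-b'|^\beta$. For each $b$, $F^{a'}(b)\to F^a(b)$ as $d(a,a')\to0$. The interval $\mathcal S$ has positive $F^a$-mass.
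- **(H5)** The kernel $L$ is left-continuous and of bounded variation, with $0<c_L\le L\le C$ on $[0,1]$ and $L=0$ on $(1,\infty)$. The function $J$ is a Lipschitz cdf of a law on $[-1,1]$.
- **(H6)** The exponents $\kappa_1,\kappa_2$ satisfy $4M/(\theta+3M)<\kappa_1<\kappa_2<1$.

**Remarks on the hypotheses**

For $x=\infty$, (H3) is no restriction. The size condition (1) of Bouabsa (2022) and hypothesis (K2) of that paper imply (H2) with $\theta>5M$. Its hypothesis (K3) then gives (H3) with $x<\theta/M$, so that $\sigma=0$. Its alternative size condition (2) is not treated here. The continuity of $\varphi$ and the upper limit $N^{\kappa_2}$ on $k$ are additional assumptions. The support of $L$ has been rescaled to $[0,1]$.

The supremum over $b$ is essential. Take independent data with $B$ independent of $A$, the uniform kernel, and $F^a(b)=1/2$. Then $2k(\hat F_{P_k,0}(b)-1/2)$ is a simple random walk in $k$. With probability tending to one, it vanishes at some $k\in[N^{\kappa_1},N^{\kappa_2}]$.

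## 4. Results and proofs

Throughout, $\rho=\theta/M>2$, and $\psi_N$ and $\sigma$ are given by (1).

### 4.1. The lower bound

**Theorem 4.1.** Under (H1)–(H6) there are $c,\delta>0$ such that, for large $\mathbf n$, with probability at least $1-N^{-\delta}$,

$$D(P_k,h)\ge c\,\psi_N(k)$$

for all integers $k\in[N^{\kappa_1},N^{\kappa_2}]$ and all $h\ge0$ with $h^\beta\le c\,(k/N)^\sigma/\log N$.

By (4) below, this range contains every $h$ for which the smoothing term $h^\beta$ of the usual upper bound is $O((\log N/k)^{1/2})$.

**Proof**

Two covariance bounds will be used. If $X,Y$ are bounded random vectors in a Hilbert space and $\alpha$ is their strong mixing coefficient, then

$$|\mathbb E\langle X,Y\rangle-\langle\mathbb EX,\mathbb EY\rangle|\le C\alpha\,\|X\|_{L^\infty}\|Y\|_{L^\infty}, \tag{2}$$

with $C$ absolute (Dehling and Philipp, 1982). If $X$ counts the sites at which $W_{\mathbf i}$ falls in a given set of probability at most $y$, then

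$$\operatorname{Var}X\le N\sum_{\mathbf j\in\mathbb Z^M}\min(y,C\|\mathbf j\|^{-\theta})\le CNy^{1-1/\rho}. \tag{3}$$

The variables $U_{\mathbf i}=\varphi(R_{\mathbf i})$ are uniform. Fix $p$, a power of $1/2$, such that $K=Np$ lies in $[N^{\kappa_1}/16,16N^{\kappa_2}]$. All estimates below are uniform in $p$. Since $1/\kappa_1<(\rho+3)/4$, for large $\mathbf n$

$$p^{-\sigma}\le p^{-1/\rho}\le K^{1/4}. \tag{4}$$

Call a site *outer* if $U_{\mathbf i}\le2p$, and let $\nu$ be the number of outer sites. Call a quantity *negligible* if it is $O(KN^{-\delta})$ for some $\delta>0$. Put

$$T=\lceil C_Tp^{-\sigma}\rceil,\qquad m=\lceil C_mT\log N\rceil,\qquad s=(c_s/m)^{1/\beta}.$$

The constants $c_s\le1$ and $C_T$ are chosen in Lemma 4.2, and $C_m\ge1$ in Lemma 4.5.

After shrinking $\mathcal S$, assume that it is compact, with $F^a$-mass $\mu>0$. Both $F^a$ and the law of $B_{\mathbf i}$ given $U_{\mathbf i}\le2p$ are continuous. Divide $\mathcal S$ by points $b_0<\dots<b_m$ into cells of equal mass for the sum of these two laws. Each cell then has mass at most $2/m$ under each law. Define vectors in $\mathbb R^m$ by

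$$q(j)=F^a(b_j)-F^a(b_{j-1}),\qquad v_{\mathbf i,h}(j)=J\Big(\frac{b_j-B_{\mathbf i}}h\Big)-J\Big(\frac{b_{j-1}-B_{\mathbf i}}h\Big),$$

$$S_{P,h}=\sum_{\mathbf i\in I_{\mathbf n}}L(R_{\mathbf i}/P)(v_{\mathbf i,h}-q).$$

The vectors $q$ and $v_{\mathbf i,h}$ are nonnegative, with coordinate sums at most one.

Let $\mathcal H=\{(P,h):p<\varphi(P)\le2p,\ 0\le h\le s\}$. On $\mathcal H$ only outer sites have nonzero weight, so the Euclidean norm satisfies

$$\|S_{P,h}\|\le C\sqrt m\,\nu\,D(P,h). \tag{5}$$

Lemmas 4.1 and 4.5 below show that $\inf_{\mathcal H}\|S_{P,h}\|\ge c\sqrt K$ with probability $1-O(N^{-\delta})$.

By (3), (4) and Chebyshev's inequality, with probability $1-O(K^{-3/4})$ one has $\nu\le4K$ and $K/2<\#\{\mathbf i:U_{\mathbf i}\le p\}<2K$. Intersect these events over the $O(\log N)$ values of $p$. For each $k$ of the theorem, the value of $p$ with $p<\varphi(P_k)\le2p$ then satisfies $k/4<K\le2k$. Hence (5) gives

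$$D(P_k,h)\ge c(Km)^{-1/2}\ge c\,\psi_N(k)\qquad\text{for all }h\le s.$$

The theorem therefore follows from the lemmas below. ∎

**Lemma 4.1.** There is a deterministic set $\Omega\subset\mathcal H$ with $|\Omega|\le N^{6+3/\beta}$ such that, with probability $1-O(N^{-\delta})$,

$$\sup_{(P,h)\in\mathcal H}\ \min_{\omega\in\Omega}\|S_{P,h}-S_\omega\|\le C\sqrt K N^{-\delta}.$$

**Proof**

Split $[0,2p]$ into $N^2$ equal intervals, and put $y=\sqrt KN^{-\delta_0}$ with $\delta_0>0$ small. The first step is to show that no interval contains more than $y$ of the $U_{\mathbf i}$.

Choose $r$ with $r^M\asymp y$ such that a ball of radius $r$ contains at most $y/2$ sites. Let $X_{\mathbf i}\in\{0,1\}^{N^2}$ indicate the interval containing $U_{\mathbf i}$, if there is one. Consider the outer sites at distance more than $r$ from $\mathbf i$. If there are at most $4K$ of them, let $Y_{\mathbf i}\in\{0,1\}^{N^2}$ indicate the intervals containing at least $y/2$ of their values. Otherwise let $Y_{\mathbf i}=0$. Thus $\|Y_{\mathbf i}\|^2\le8K/y$.

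If $\nu\le4K$ and some interval contains more than $y$ values, then $\sum_{\mathbf i}\langle X_{\mathbf i},Y_{\mathbf i}\rangle\ge y$. By (2), this event has probability at most

$$\frac{CN}y\Big(\frac p{N^2}\cdot\frac Ky+y^{-\rho}\sqrt{K/y}\Big)\le CN^{2\delta_0-1}+CN^{1+\delta_0(\rho+3/2)}K^{-(2\rho+1)/4}.$$

This is $O(N^{-\delta})$ for small $\delta_0$, because $1/\kappa_1<(\rho+3)/4<(2\rho+1)/4$.

Write $L(u)=\int\mathbb 1\{u\le t\}\lambda(dt)$, with $\lambda$ a finite signed measure on $[0,1]$. Partition the radii into $O(N^2)$ classes on which $\int\varphi(tP)|\lambda|(dt)$ varies by at most $p/N^2$, and keep one radius from each class. If $P'<P$ are in the same class and no interval contains more than $y$ values, then

$$\|S_{P,h}-S_{P',h}\|\le2\int\#\{\mathbf i:\varphi(tP')\le U_{\mathbf i}\le\varphi(tP)\}\,|\lambda|(dt)\le Cy.$$

Finally, put $h_0=N^{-3/\beta}$. By (H4), with probability $1-O(1/N)$ no outer site has its response within $h_0$ of a point $b_j$. On that event $S_{P,h}=S_{P,0}$ for $h\le h_0$. For $h\ge h_0$, the coordinates of $v_{\mathbf i,h}$ are $C/h_0$-Lipschitz in $h$. It therefore suffices to keep $h=0$ and a grid of mesh $h_0N^{-3}$ in $[h_0,s]$. ∎

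The remaining lemmas construct a vector $G$ of size $\sqrt K$ that is correlated with $S_\omega$, however $\omega$ is selected. Put

$$Q=\sqrt T/p,\qquad \ell=\lceil Q^{2/\theta}\rceil,\qquad V=\ell^M\asymp Q^{2/\rho}.$$

Since $\rho>2$ and $\kappa_2<1$,

$$V/Q+QV^{1-\rho}\le CQ^{2/\rho-1}=O(N^{-\delta}). \tag{6}$$

Partition $\mathbb Z^M$ into cubes of side $\ell$, indexed by $z\in\mathbb Z^M$, and call their intersections with $I_{\mathbf n}$ *blocks*. As $V=o(N)$, there are $O(N/V)$ nonempty blocks. Write $|z|$ for the maximum norm. Let $\nu_z$ be the number of outer sites in block $z$. The block is *good* if $\sum_{|z'-z|\le1}\nu_{z'}\le T$.

A site is a *core site of cell $j$* if $U_{\mathbf i}\le p$ and $b_{j-1}+s<B_{\mathbf i}<b_j-s$. Throughout $\mathcal H$, such a site has weight at least $c_L$, and $v_{\mathbf i,h}$ is the $j$-th basis vector. Define

$$G_z(j)=\mathbb 1\{z\text{ is good and contains a core site of cell }j\},\qquad G=\sum_z(G_z-\mathbb EG_z).$$

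Let $g$ be the total number of core sites in good blocks. Let $\nu^{(j)}$ count the outer sites with $B_{\mathbf i}\in[b_{j-1}-s,b_j+s]$, and put $\Xi=\nu+m\max_j\nu^{(j)}$.

Each $G_z$ has at most $T$ nonzero coordinates, and $\sum_zG_z(j)\le\Xi/m$. Hence, for all $y\in\mathbb R^m$,

$$\sum_z\|G_z\|_1\le\Xi,\qquad\sum_z|\langle G_z,y\rangle|\le\frac{\Xi\|y\|}{\sqrt m},\qquad\sum_z\langle G_z,y\rangle^2\le\frac{T\,\Xi\|y\|^2}m. \tag{7}$$

**Lemma 4.2.** For suitable $c_s$ and $C_T$, not depending on $C_m$, both $\mathbb E(\Xi-16K)_+$ and $\mathbb E(\mu K/4-g)_+$ are negligible.

**Proof**

By (H4), if $c_s$ is small and $\mathbf n$ is large, a site is counted in $\nu^{(j)}$ with probability at most $6p/m$. It is a core site with probability at least $\mu p/2$.

From (3) and the inequality $(y-t)_+\le y^2/t$,

$$\mathbb E(\nu^{(j)}-12K/m)_+\le C(m/p)^{1/\rho},\qquad\mathbb E(\nu-4K)_+\le Cp^{-1/\rho}.$$

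By (4), $\mathbb E(\Xi-16K)_+\le Cm^2(m/p)^{1/\rho}=O(K^{7/8}\log^3N)$, which is negligible.

Now let $\mathbf i$ belong to block $z$, and put $r=(C_0/p)^{1/\theta}$. Among the outer sites of the blocks $z'$ with $|z'-z|\le1$, let $\nu'$ count those within distance $r$ of $\mathbf i$, and let $\nu''$ count the others. By (H3) and Markov's inequality,

$$\mathbb P(U_{\mathbf i}\le p,\ \nu'>T/2)\le\frac2T\big(p+Cr^Mp^{1+1/x}\big)\le\frac{C(1+C_0^{1/\rho})}{C_T}\,p .$$

By (H2) and (6),

$$\mathbb P(U_{\mathbf i}\le p,\ \nu''>T/2)\le p\,\frac{CVp}T+Cr^{-\theta}=o(p)+\frac{Cp}{C_0}.$$

Choose $C_0$, and then $C_T$, so that the sum of these bounds is at most $\mu p/4$. It follows that $\mathbb Eg\ge\mu K/4$.

The contribution of block $z$ to $g$ is at most $T$, and it depends only on the blocks with $|z'-z|\le1$. Treating the pairs with $|z-z'|\le3$ separately and using (H2) for the others gives

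$$\operatorname{Var}g\le CTK+C(N/V)\,T^2V^{1-\rho}\le CTK.$$

Thus $\mathbb E(\mu K/4-g)_+\le C\sqrt{TK}$, which is negligible. ∎

**Lemma 4.3.** Let $Y$ be a random vector in $\mathbb R^m$. For each $z$, let $Y_{z,0}=Y,\ Y_{z,1},\ Y_{z,2},\dots$ be random vectors such that $Y_{z,r}$, for $r\ge1$, depends only on the blocks with $|z'-z|>r$. Suppose that

$$\|Y_{z,r}-Y_{z,r+1}\|\le C\log N\sum_{r\le|z'-z|\le r+2}\nu_{z'}\qquad(r\ge0).$$

Then $\mathbb E\langle G,Y\rangle-\mathbb E\sum_z\langle G_z,Y-Y_{z,1}\rangle$ is negligible.

**Proof**

For large $r$, $Y_{z,r}$ is constant. The contribution of $z$ to the difference is therefore

$$\mathbb E\langle G_z,Y_{z,1}-Y_{z,2}\rangle-\langle\mathbb EG_z,\mathbb E(Y-Y_{z,2})\rangle+\sum_{r\ge2}\mathbb E\langle G_z-\mathbb EG_z,\,Y_{z,r}-Y_{z,r+1}\rangle. \tag{8}$$

Let $X_{\mathbf i}$ be the $j$-th basis vector if $\mathbf i$ is a core site of cell $j$, and zero if $\mathbf i$ is not a core site. Then $\|\mathbb EX_{\mathbf i}\|\le4p/\sqrt m$. Coordinatewise, $0\le G_z\le\sum X_{\mathbf i}$, the sum being over block $z$.

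In the first term of (8), replace $Y_{z,1}-Y_{z,2}$ by its coordinatewise absolute value and $G_z$ by $\sum X_{\mathbf i}$. Then apply (2) to each $X_{\mathbf i}$, at distance at least $\ell$. In the second term use the Cauchy–Schwarz inequality. In absolute value, the two terms together are at most

$$CV\log N\,\big(Vp^2/\sqrt m+V^{1-\rho}\big).$$

In the $r$-th term of the series, $G_z$ has norm at most $\sqrt T$ and depends on at most $3^MV$ sites. The other factor has norm at most $Cr^{M-1}V\log N$. The two sets of sites are at distance at least $(r-1)\ell$. By (2), the series is $O(\sqrt T\,V^{2-\rho}\log N)$.

Summing over $z$ gives $O\big(K\log N\,(V/Q+QV^{1-\rho})\big)$, which is negligible by (6). ∎

**Lemma 4.4.** For some constant $\Theta$, $\ \mathbb E[\|G\|^2\,\mathbb 1\{\|G\|^2\ge2\Theta K\}]$ is negligible.

**Proof**

For $\Theta\ge1$ put $f(y)=\min\{1,N^{\|y\|^2/(\Theta K)-2}\}$. The map $y\mapsto f(y)y$ is $(1+4\log N)$-Lipschitz. Let $Y=f(G)G$. For $r\ge1$, let $Y_{z,r}$ be the same function of $G-\sum_{|z'-z|\le r+1}G_{z'}$. Lemma 4.3 applies to these vectors.

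Write $H_z=\sum_{|z'-z|\le2}G_{z'}$, so that $\|H_z\|^2\le CT$ and

$$Y-Y_{z,1}=f(G-H_z)H_z+\big(f(G)-f(G-H_z)\big)G.$$

Since $\log f$ is $O(K^{-1/2}\log N)$-Lipschitz, for large $\mathbf n$ one has $f(G-H_z)\le2f(G)$ and

$$|f(G)-f(G-H_z)|\le Cf(G)\,\frac{\log N}{\Theta K}\,\big(|\langle G,H_z\rangle|+T\big)\,\mathbb 1\{\|G\|^2\le4\Theta K\}.$$

Now use (7), the Cauchy–Schwarz inequality and $T\log N\le m\le K$. They give

$$\sum_z\langle G_z,Y-Y_{z,1}\rangle\le Cf(G)\,\Xi,$$

with $C$ independent of $\Theta$. By Lemmas 4.2 and 4.3, there is $C_1\ge1$, independent of $\Theta$, such that

$$\mathbb E\big[f(G)(\|G\|^2-C_1K)\big]\le O(KN^{-\delta}).$$

Take $\Theta=2C_1$. Where $\|G\|^2\le\Theta K$, one has $f(G)\le1/N$. Elsewhere $\|G\|^2-C_1K\ge\|G\|^2/2$. Finally, $f(G)=1$ when $\|G\|^2\ge2\Theta K$. This proves the lemma. ∎

**Lemma 4.5.** If $C_m$ is large enough and $\varepsilon>0$ is small enough, then

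$$\mathbb P\Big(\min_{\omega\in\Omega}\|S_\omega\|\le\varepsilon\sqrt K\Big)=O(N^{-\delta}).$$

**Proof**

Put $w=\varepsilon^2K/\log N$. For an arbitrary family $S=(S_\omega)_{\omega\in\Omega}$ of vectors, define

$$\pi_\omega=\frac{e^{-\|S_\omega\|^2/w}}{N^{-1}+\sum_{\omega'}e^{-\|S_{\omega'}\|^2/w}},\qquad\Pi=\sum_\omega\pi_\omega,\qquad\Psi(S)=\sum_\omega\pi_\omega S_\omega .$$

On the event in the lemma, $\Pi\ge1/2$. It is therefore enough to prove $\mathbb E\Pi=O(N^{-\delta})$.

Let $\Lambda^2=(8+3/\beta)\,w\log N$. Separate the indices with $\|S_\omega\|>\Lambda$, and use $\pi_\omega\le Ne^{-\|S_\omega\|^2/w}$ for them. This gives, for every $S$ and large $N$,

$$\sum_\omega\pi_\omega\|S_\omega\|^j\le\Lambda^j(\Pi+N^{-1}),\qquad j=1,2,3. \tag{9}$$

The derivative of $\Psi$ in a direction $\Delta=(\Delta_\omega)$ is

$$\Psi'(S)\Delta=\sum_\omega\pi_\omega\Big[\Delta_\omega-\frac2w\langle S_\omega,\Delta_\omega\rangle\big(S_\omega-\Psi(S)\big)\Big]. \tag{10}$$

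Write $|\Delta|=\max_\omega\|\Delta_\omega\|$. By (9), the norm of (10) is at most $C|\Delta|\log N$. Differentiating once more and using (9) again bounds the second derivative by

$$C\big(\Lambda/w+\Lambda^3/w^2\big)|\Delta|^2\le C\varepsilon^{-1}K^{-1/2}|\Delta|^2\log^2N.$$

Both bounds hold for all $S$.

Take $Y=\Psi(S)$ for the observed family. For $r\ge1$, let $Y_{z,r}$ be its value after the blocks with $|z'-z|\le r$ are deleted from every sum $S_\omega$. Lemma 4.3 applies.

Let $\Delta_z=(\Delta_{z,\omega})$ be the contribution to $S$ of the blocks with $|z'-z|\le1$. Then $|\Delta_z|\le CT$ for good $z$, and $\sum_z|\Delta_z|\le C\nu$. Since $G_z=0$ unless $z$ is good, Taylor's formula gives

$$\sum_z\langle G_z,Y-Y_{z,1}\rangle=\sum_z\langle G_z,\Psi'(S)\Delta_z\rangle+O\big(\varepsilon^{-1}T^{3/2}K^{-1/2}\nu\log^2N\big).$$

By (4), the remainder has negligible expectation.

Consider the first part of (10). Each core site of a good block $z$ contributes at least $c_L$ to $\langle G_z,\Delta_{z,\omega}\rangle$ through its vector $v_{\mathbf i,h}$. The other vectors $v_{\mathbf i,h}$ contribute nonnegative amounts. Since $q(j)\le2/m$, for every $\omega$

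$$\sum_z\langle G_z,\Delta_{z,\omega}\rangle\ge c_Lg-CT\,\Xi/m. \tag{11}$$

For the second part, the Cauchy–Schwarz inequality gives, for $\omega=(P,h)$ and every $y\in\mathbb R^m$,

$$\sum_{z\text{ good}}\langle y,\Delta_{z,\omega}\rangle^2\le CT\sum_{\mathbf i\text{ outer}}\ \sum_j\big(v_{\mathbf i,h}(j)+q(j)\big)y(j)^2\le\frac{CT\,\Xi\|y\|^2}m .$$

Together with (7), this yields

$$\sum_z\big|\langle S_\omega,\Delta_{z,\omega}\rangle\langle G_z,S_\omega-Y\rangle\big|\le\frac{CT\,\Xi}m\,\|S_\omega\|\,\|S_\omega-Y\|. \tag{12}$$

Combining (9)–(12) with $T\log N\le m/C_m$, one obtains

$$\sum_z\langle G_z,\Psi'(S)\Delta_z\rangle\ge c_Lg\,\Pi-\frac{C_2}{C_m}\,\Xi\,(\Pi+N^{-1}),$$

where $C_2$ depends on neither $C_m$ nor $\varepsilon$. Fix $C_m$ with $16C_2/C_m\le c_L\mu/8$. Lemmas 4.2 and 4.3 then give

$$\mathbb E\langle G,Y\rangle\ge\tfrac18c_L\mu K\,\mathbb E\Pi-O(KN^{-\delta}).$$

On the other hand, $\|Y\|\le C\varepsilon\sqrt K(\Pi+N^{-1})$ by (9). Lemma 4.4 therefore gives

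$$\mathbb E\langle G,Y\rangle\le C\varepsilon K\,\mathbb E\Pi+O(KN^{-\delta}).$$

For small $\varepsilon$, these two inequalities force $\mathbb E\Pi=O(N^{-\delta})$. ∎

### 4.2. A field that attains the bound

The auxiliary notation of Section 4.1 is not used below.

**Theorem 4.2.** Let $\theta>2M$, $x\in[1,\infty]$, $4M/(\theta+3M)<\kappa<1$ and $\tau>2(1-\kappa)/\kappa$, and put $K=N^\kappa$. There is a strictly stationary field in $L^2[0,1]\times\mathbb R$ with the following properties.

1. It satisfies (H1)–(H4) at $a=0$ with $\mathcal S=\mathbb R$. Moreover, $\varphi(r)=1-e^{-r^\tau}$ and $F^{a'}(b)$ is Lipschitz in $(a',b)$. If $\sigma=0$, the observations are independent.
2. For $L=\mathbb 1_{[0,1]}$, $J$ as in (H5), and any $0\le h\le\psi_N(K)$,

$$\min_{K/2\le k\le3K}D(P_k,h)=O_{\mathbb P}\big(\psi_N(K)\big),\qquad\max_{K/2\le k\le3K}D(P_k,h)=O_{\mathbb P}\big(\psi_N(K)\log N\big).$$

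**Proof**

Two mechanisms are combined. Neighbours of $a$ arrive in clusters with evenly spread responses, which gives the power of $N/k$. As $k$ varies, the bias runs through a list of functions, one of which nearly cancels the noise; this gives the logarithm. Lemmas 4.6 and 4.7, proved afterwards, supply the orderings and the lists.

*Step 1. The clusters.* For $u\in[2^{-l},2^{1-l})$ with $l\ge1$, put

$$t(u)=t_l=2^{\lfloor\sigma l\rfloor},\qquad r(u)=\lceil2^{l/\theta}\rceil.$$

For $u\ge1$ put $t(u)=r(u)=1$. Note that $t(u)\le r(u)^M$.

Take a Poisson process of pairs $(u,z)\in(0,\infty)\times\mathbb Z^M$, with intensity $du/t(u)$ times counting measure. Mark each pair independently with a uniform $t(u)$-element subset $E$ of $\{1,\dots,r(u)\}^M$ and a uniform $\xi\in[0,1)$. This is a *cluster* with *label* $u$.

The cluster *offers* to each site $z+e$, $e\in E$, the value $\{\xi+o_E(e)/t(u)\}$. Here $\{\cdot\}$ is the fractional part and $o_E$ is the ordering of Lemma 4.6. Each site receives offers at unit rate in $u$. Site $\mathbf i$ accepts the offer with the smallest label and refuses the others. The accepted label $u_{\mathbf i}$ is standard exponential, and the accepted value $\xi_{\mathbf i}$ is uniform and independent of $u_{\mathbf i}$.

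Let $e_{\mathbf i}$ be i.i.d. unit vectors of $L^2[0,1]$, independent of the clusters. Define

$$A_{\mathbf i}=u_{\mathbf i}^{1/\tau}e_{\mathbf i},\qquad B_{\mathbf i}=F_{u_{\mathbf i}}^{-1}(\xi_{\mathbf i}),$$

where the cdfs $F_u$ on $[0,1]$ are constructed in Step 2. The field is stationary and has the stated $\varphi$. If $\sigma=0$, all clusters are singletons and the observations are independent.

A cluster meeting both $Z$ and $Z'$ has label at most $C\operatorname{dist}(Z,Z')^{-\theta}$. The expected number of such clusters is therefore at most $C\min(|Z|,|Z'|)\operatorname{dist}(Z,Z')^{-\theta}$. After they are deleted, the fields on $Z$ and $Z'$ are independent. This proves (H2).

For $\mathbf i\ne\mathbf j$ and $u\le1$, distinguish whether or not a single cluster covers both sites. This gives

$$\mathbb P(u_{\mathbf i}\le u,\ u_{\mathbf j}\le u)\le u^2+\int_0^u\frac{t(v)}{r(v)^M}\,\mathbb 1\{t(v)>1\}\,dv\le Cu^{1+1/x},$$

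which proves (H3).

*Step 2. The conditional laws.* Put $N_l=2^{l/(1-\kappa)}$ and $K_l=N_l2^{-l}$. The condition on $\kappa$ gives $t_l\le K_l^{1/4}$. Fix a small $\varepsilon>0$; in exponents $C\varepsilon l$ below, $C$ does not depend on $\varepsilon$. Put $l^*=l+\lceil\log_2l\rceil$, and for $l<j\le l^*$ put

$$c_{l,j}=2\big(2^jN_lt_j\big)^{-1/2},\qquad Q_{l,j}=\big\lceil2^{\varepsilon l\,2^{-(j-l)/2}}\big\rceil .$$

With $\mathcal C_Q$ from Lemma 4.7, let $\mathcal F_l$ consist of the functions

$$f(b)=\sum_{l<j\le l^*}c_{l,j}\,f_j(\{t_jb\}),\qquad f_j\in\mathcal C_{Q_{l,j}}.$$

For large $l$ there are at most $2^{C\varepsilon l}$ of them. They vanish at $0$ and $1$, and satisfy

$$\|f\|_\infty\le C\,2^{-l}\big(l/(K_lt_l)\big)^{1/2},\qquad\operatorname{Lip}f\le2^{C\varepsilon l-l}(t_l/K_l)^{1/2}. \tag{13}$$

For $l\ge l_0$, divide $\Lambda_l=[2^{-l},2^{-l}(1+2^{-\varepsilon l})]$ into equal subintervals, one for each $f\in\mathcal F_l$. On the subinterval of $f$, put $\Gamma(u,b)=-\chi(u)f(b)$. Here $\chi$ is a fixed smooth bump with range $[0,1]$, rescaled to have compact support inside that subinterval. Put $\Gamma=0$ elsewhere, and define

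$$\gamma=\partial_u\Gamma,\qquad F_u(b)=b+\gamma(u,b).$$

For $u\in\Lambda_l$, (13) gives

$$|\gamma|+u|\partial_u\gamma|\le2^{C\varepsilon l}(K_lt_l)^{-1/2},\qquad\operatorname{Lip}_b\gamma\le2^{C\varepsilon l}(t_l/K_l)^{1/2}. \tag{14}$$

If $\varepsilon$ is small and $l_0$ is large, each $F_u$ is thus a cdf on $[0,1]$ with density in $[1/2,3/2]$.

When $r^\tau\in\Lambda_l$, the derivative of $r\mapsto\gamma(r^\tau,b)$ is $O(2^{C\varepsilon l+l/\tau}K_l^{-1/2})$. By the condition on $\tau$, this is bounded for small $\varepsilon$. Hence the conditional cdf is Lipschitz in both variables, with $F^a(b)=b$ on $[0,1]$. Part 1 is proved.

*Step 3. Expansion of the error.* Choose $l$ with $N_l\le N<N_{l+1}$ and put $p=2^{-l}$, so that $K\le Np<2K$. Write $\mu_j=N2^{-j}/t_j$ and $\mu=\mu_l$. Then

$$K\psi_N(K)\asymp(\mu/\log N)^{1/2},\qquad\mu\ge cK^{3/4}.$$

Consider only the offers with label at most $4p$ made to sites of $I_{\mathbf n}$. With probability at least $1-1/N$, none has label below $N^{-2}$, so such labels may be ignored. For the remaining labels, $r(u)\le CN^{1/M}$. Call a cluster *whole* if it lies in $I_{\mathbf n}$, and *cut* if it meets both $I_{\mathbf n}$ and its complement. Computing expectations gives three estimates.

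(a) An offer with label $u$ is refused with probability at most $u$. So $O_{\mathbb P}(Kp)$ offers are refused. The sum over clusters of the squared number of refused offers is

$$O_{\mathbb P}\Big(N\int_0^{4p}u\,t(u)\,du\Big)=O_{\mathbb P}(\mu p^{1-2\sigma}).$$

(b) The number of cut clusters is

$$O_{\mathbb P}\Big(N^{1-1/M}\int_0^{4p}\frac{r(u)}{t(u)}\,du\Big)=O_{\mathbb P}(\mu N^{1/\theta-1/M}).$$

(c) There are $O_{\mathbb P}(\mu)$ whole clusters, and $O_{\mathbb P}(\mu2^{-\varepsilon l})$ of them have label in $\bigcup_j\Lambda_j$.

The number of offers with label at most $u$, minus $Nu$, is a martingale in $u$ with variance $O(Kt_l)$. Doob's inequality and (a) give

$$\sup_{u\le4p}\big|\#\{\mathbf i:u_{\mathbf i}\le u\}-Nu\big|=O_{\mathbb P}\big(\sqrt{Kt_l}+Kp\big). \tag{15}$$

By (14), the total variation of $\gamma(\cdot,b)$ on $[0,4p]$ is $O(2^{C\varepsilon l}(Kt_l)^{-1/2})$. Integrating by parts and using (15), one finds for small $\varepsilon$, uniformly in $u\le4p$ and $b$,

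$$\sum_{u_{\mathbf i}\le u}\gamma(u_{\mathbf i},b)=N\Gamma(u,b)+O_{\mathbb P}(\sqrt\mu\,N^{-\delta}). \tag{16}$$

To an offer with label $v$ and value $y$, attach the term $\mathbb 1\{y\le F_v(b)\}-F_v(b)$. Given all triples $(u,z,E)$, these terms are centred, and different clusters are independent. The terms of a whole cluster of size $t$ add up to

$$\mathbb 1\big\{\{t\xi\}\le\{tF_v(b)\}\big\}-\{tF_v(b)\},$$

which is bounded by one. For a cut cluster, the offers below a given value have ranks in a cyclic interval. By Lemma 4.6, its terms add up to $O(\log^{2M+1}N)$.

Take any collection of offers determined by the triples, and suppose that its sum within cluster $\mathcal K$ is bounded by $d_{\mathcal K}$. Apply Hoeffding's inequality conditionally, at every label $u$ that occurs and on a grid in $b$ of mesh $N^{-2}$. By a union bound and monotonicity in $b$, the sum over labels at most $u$ is

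$$O_{\mathbb P}\Big(1+\big(\log N\textstyle\sum_{\mathcal K}d_{\mathcal K}^2\big)^{1/2}\Big),$$

uniformly in $u$ and $b$.

Apply this to the refused offers, to the cut clusters, and to the whole clusters with label in $\bigcup_j\Lambda_j$. By (a)–(c) and $\sigma<1/2$, each of the three sums is $O_{\mathbb P}(\sqrt\mu N^{-\delta})$. With (16), uniformly in $u\le4p$ and $b\in[0,1]$,

$$\sum_{u_{\mathbf i}\le u}\big(\mathbb 1\{B_{\mathbf i}\le b\}-b\big)=X(u,b)+N\Gamma(u,b)+O_{\mathbb P}(\sqrt\mu\,N^{-\delta}). \tag{17}$$

Here $X(u,b)$ is the sum over the whole clusters whose label is at most $u$ and lies outside $\bigcup_j\Lambda_j$. The same Hoeffding bound gives $\sup|X|=O_{\mathbb P}(\sqrt{\mu\log N})$.

*Step 4. Conclusion.* Since $F^a$ is 1-Lipschitz, $D(P,h)\le D(P,0)+h$. It is therefore enough to treat $h=0$.

By (15), with probability tending to one, $P_k^\tau\in[p/8,4p]$ for all $k\in[K/2,3K]$. On this interval, $N|\Gamma|\le C\sqrt{\mu\log N}$ by (13). The denominator of the estimator is at least $K/2$, so (17) gives the bound on the maximum.

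For $u\in\Lambda_l$, the function $X(u,\cdot)$ does not depend on $u$:

$$X(u,b)=\sum_{j>l}X_j(\{t_jb\}).$$

Given the triples, $X_j$ is an unnormalised uniform empirical process of $m_j$ points, where $m_j$ is Poisson with mean at most $\mu_j\le\mu2^{l-j}$. Since $\mathbb E\|X_j\|_\infty\le C\sqrt{\mu_j}$, the levels $j>l^*$ contribute $O_{\mathbb P}(\sqrt{\mu/l})$.

For $l<j\le l^*$ one has $\mu_j\ge c\mu/l^2$. So, with probability tending to one, for all these $j$,

$$m_j\le4\mu_j\le(Nc_{l,j})^2\le C\mu_j .$$

Lemma 4.7, applied conditionally with $\bar n=(Nc_{l,j})^2$, gives a random $f\in\mathcal F_l$ with

$$\|X(u,\cdot)-Nf\|_\infty=O_{\mathbb P}\Big(\sqrt{\mu/l}+\sum_{i\ge1}\Big(\frac{\mu2^{-i}}{\varepsilon l2^{-i/2}}\Big)^{1/2}+\log^2N\Big)=O_{\mathbb P}\big(\sqrt{\mu/\log N}\big).$$

Choose $u\in\Lambda_l$ with $\Gamma(u,\cdot)=-f$, and put $k=\#\{\mathbf i:u_{\mathbf i}\le u\}$. By (15), $k\in[K/2,3K]$ with probability tending to one. The estimator with radius $P_k$ uses exactly these $k$ sites, and (17) gives $D(P_k,0)=O_{\mathbb P}(\psi_N(K))$. ∎

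**Lemma 4.6.** Let $E\subset\{1,\dots,r\}^M$ have $t$ elements, where $t$ is a power of two. There is a bijection $o_E:E\to\{0,\dots,t-1\}$ such that, for every axis-parallel box $I$ and every integer $0\le y\le t$,

$$\Big|\#\{e\in E\cap I:o_E(e)<y\}-\frac yt\,|E\cap I|\Big|\le C(\log2r)^{2M+1}.$$

**Proof**

This is the colouring argument of Beck (1981), iterated. The theorem of Beck and Fiala (1981) states that, if each point lies in at most $\Delta$ sets of a finite family, some two-colouring has imbalance at most $2\Delta$ on every set of the family.

Apply it to the products of dyadic intervals in the smallest dyadic cube containing $\{1,\dots,r\}^M$, with $\Delta=C(\log2r)^M$. Recolouring at most $\Delta$ points makes the two classes equal in size. Every box is a disjoint union of $O(\Delta)$ dyadic products, so its imbalance is $O(\Delta^2)$.

Give the lower half of the ranks to one class, and repeat within each class. Earlier errors are halved at each step. Hence a part of depth $i$ has $2^{-i}|E\cap I|+O(\Delta^2)$ points in $I$. An initial segment of ranks is a union of at most $1+\log_2t$ parts. ∎

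**Lemma 4.7.** For every integer $Q\ge2$ there is a set $\mathcal C_Q$ of at most $Q^3$ functions on $[0,1]$ with the following properties. They vanish at $0$ and $1$, are bounded by $\sqrt{\log Q}$, and are $2Q^2$-Lipschitz. If $X(y)=\sum_{i\le n}(\mathbb 1\{\xi_i\le y\}-y)$ with independent uniform $\xi_i$, and $\bar n\ge n$, then

$$\mathbb E\min_{f\in\mathcal C_Q}\|X-\sqrt{\bar n}\,f\|_\infty\le C\Big(\sqrt{\bar n/\log Q}+\log(n+2)\Big).$$

**Proof**

There are $Q$ functions such that the expected sup-distance from a Brownian motion on $[0,1]$ to the nearest of them is at most $C(\log Q)^{-1/2}$ (Dereich and Scheutzow, 2006). Subtracting affine functions gives the same statement for the Brownian bridge $\mathbb B$, with functions vanishing at both ends.

Truncate these functions at $\pm\sqrt{\log Q}$, then interpolate them linearly at mesh $1/Q$. Both operations are contractions in the sup norm, and they move $\mathbb B$ by $O(\sqrt{\log Q/Q})$ in expectation. Let $\mathcal C_Q$ consist of the resulting functions multiplied by $0,1/Q,\dots,1$.

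By Komlós, Major and Tusnády (1975), $X$ can be coupled with $\mathbb B$ so that $\mathbb E\|X-\sqrt n\,\mathbb B\|_\infty\le C\log(n+2)$. Choosing the multiplier within $1/Q$ of $\sqrt{n/\bar n}$ completes the proof. ∎

**Corollary 4.1.** Let $\theta>2M$ and $4M/(\theta+3M)<\kappa<1$. Consider the uniform kernel, $h=0$, $\mathcal S=\mathbb R$, and choices $\hat k\in[N^\kappa/2,3N^\kappa]$ that may depend on the data and on their law. There exist a field satisfying (H1)–(H4), a choice $\hat k$ and $\delta>0$ with

$$D(P_{\hat k},0)=O_{\mathbb P}(\hat k^{-1/2}N^{-\delta})$$

if and only if $x>\theta/M$. In that case there is a field for which every choice $\hat k$ has this property.

**Proof**

If $x\le\theta/M$, then $\sigma=0$. Theorem 4.1 bounds the error below by $c(\hat k\log N)^{-1/2}$ with probability tending to one. If $x>\theta/M$, the bound on the maximum in Theorem 4.2 gives the claim for every $\delta<\sigma(1-\kappa)/2$. ∎
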